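\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newtheorem*{scheme}{Damping scheme}
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Strong convergence with arbitrarily small oscillation:\\
damped Fej\'er algorithms and the Banach spaces that admit them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fej\'er step takes a point no farther from any solution. We determine the Banach spaces in which affine combinations of earlier points, such as inertial extrapolations, can make every process of Fej\'er steps converge in norm with vanishing step lengths. They are exactly the reflexive, strictly convex spaces with the Kadec--Klee property. In these spaces a small damping term suffices, and all later increases of the distance to a solution add up to an arbitrarily small fraction of its present value. With one more evaluation per iteration, the same construction finds a fixed point of every continuous quasi-nonexpansive mapping exactly when the space is reflexive and the closed convex subsets of its unit sphere are compact. It also converges in norm for every nonexpansive mapping with a fixed point in a reflexive space with the fixed point property. According to a recent preprint, every reflexive space has this property. These results need neither smoothness nor demiclosedness. In smooth spaces we give an application to common solutions of variational inequalities and fixed point problems. The general algorithm stores its history and comes with no complexity bound; a much cheaper version works in uniformly convex spaces.
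\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. Suppose first that $X$ is a Hilbert space. Given $A,T:X\to X$, write $\Omega$ for the set of $x\in C$ such that $\langle Ax,w-x\rangle\ge0$ for all $w\in C$, and put $\Gamma=\Fix T$. Our starting point is the problem
\begin{equation}\label{VF}
\text{find } x\in\Omega\cap\Gamma. \tag{VIPFPP}
\end{equation}
For a monotone Lipschitz $A$ and a demicontractive $T$ with $I-T$ demiclosed at zero, Tan, Liu and Qin~\cite{TLQ} proved strong convergence of two methods of the form
\[
\left\{\begin{aligned}
&u^k=x^k+\xi_k(x^k-x^{k-1}),\\
&q^k=(1-\varphi_k)z^k+\varphi_kTz^k,\\
&x^{k+1}=(I-\sigma\theta_kS)q^k.
\end{aligned}\right.
\]
Here $z^k$ is an extragradient step from $u^k$, and the last line is Yamada's hybrid steepest descent step~\cite{Yamada} for a strongly monotone Lipschitz $S$. The errors in their experiments oscillate, and they name the reduction of this oscillation as a task for future work.

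Like most methods in this area, theirs has two parts. The first is a \emph{Fej\'er step}: from a point $x$ it produces a point $q$ with $\|q-p\|\le\|x-p\|$ for every solution $p$. The second decides where the next step is taken, and it is responsible for strong convergence. Repeating Fej\'er steps does not give convergence in norm~\cite{GL,Hundal,BuiC}, and neither does Ces\`aro averaging~\cite{BT}.

In Hilbert spaces there are two standard remedies. One is Halpern's method~\cite{Halpern},
\[
x^{k+1}=\theta_kx^0+(1-\theta_k)q^k,
\]
with its viscosity and hybrid steepest descent extensions. The other is Haugazeau's method, which Bauschke and Combettes~\cite{BC01} developed into a general weak-to-strong convergence principle. Both prescribe the limit in advance. We shall see that, for general Fej\'er steps, this alone forces large oscillations, even in the plane (Example~\ref{ex:select}).

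Both remedies also depend on the geometry of the space. The classical theorems on Halpern's method in Banach spaces concern nonexpansive mappings and require a suitably smooth norm~\cite{Reich,ST}. Haugazeau's method uses the convexity of the set $\{p:\|q-p\|\le\|x-p\|\}$, which generally fails outside Hilbert spaces. Its extensions therefore replace the norm by a Bregman distance and treat a different class of mappings~\cite{BC03,MT05}. For nonexpansive mappings in uniformly convex smooth spaces, Matsushita and Takahashi~\cite{MT08} obtained strong convergence by projections that involve the closed convex hull of all approximate fixed points. We know of no earlier method that uses finitely many evaluations per step and converges in norm for all nonexpansive mappings with fixed points, even in every uniformly convex space.

This leads to the following question. \emph{In which spaces can Fej\'er steps be made strongly convergent, and how much must the error oscillate?}

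We measure oscillation by the total rise of the error. For a prescribed $\eta\in(0,1]$, our algorithms satisfy
\begin{equation}\label{osc}
\sum_{i\ge k}\big(\|x^{i+1}-p\|-\|x^i-p\|\big)_+\le\eta\,\|x^k-p\|
\qquad\text{for every } k
\end{equation}
and every solution $p$, in every Banach space. Here $a_+=\max\{a,0\}$. In particular, $\|x^m-p\|\le(1+\eta)\|x^k-p\|$ for $m\ge k$. The convergence results are as follows.
\begin{enumerate}[label=(\arabic*)]
\item If $X$ is reflexive, strictly convex and has the Kadec--Klee property, one algorithm makes \emph{every} process of Fej\'er steps converge in norm with vanishing step lengths (Theorem~\ref{thm:E}). In any other space, no rule based on affine combinations of earlier points does so, however much it oscillates (Theorem~\ref{thm:char}).
\item In a reflexive space, a version of this algorithm converges from every starting point to a fixed point of a continuous quasi-nonexpansive mapping if and only if every nonempty closed convex invariant set contains a fixed point (Theorem~\ref{thm:her}). Existence theorems thus become strong convergence theorems. For nonexpansive mappings, Kirk's theorem~\cite{Kirk} gives reflexive spaces with normal structure, and the preprint~\cite{OpenAI} gives all reflexive spaces.
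\item Affine methods can find fixed points of all continuous quasi-nonexpansive mappings exactly when $X$ is reflexive and the closed convex subsets of its unit sphere are compact. Our algorithm does so in all these spaces (Corollary~\ref{cor:maps} and Theorem~\ref{thm:char}).
\end{enumerate}

The idea is to add a small multi-step inertial term of negative sign, which pulls the iterate towards averages of earlier iterates. A pull can raise the error only by a small fraction of an earlier fall or of the present error, and this gives~\eqref{osc}. If the iterates failed to converge, suitable averages would be closer to a solution by a fixed amount, and the error would fall by an infinite total.

Several ingredients have a history. Averaging past iterates goes back to Mann~\cite{Mann}, and iterations on the affine hull of the orbit were studied by Combettes and Glaudin~\cite{CG}. The spaces in (1) are those of Fan and Glicksberg~\cite{FG}. The condition in (2) is the one used by Bruck~\cite{Bruck} to construct retractions onto fixed point sets. Our running-maximum counters are suggested by hysteresis operators~\cite{KP}. Trying countably many guesses is the trial-and-error method of computability theory~\cite{Putnam}; see Neumann~\cite{Neumann} for fixed point theorems from that point of view.

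Section~\ref{sec2} collects definitions and known facts. Section~\ref{sec3} presents the algorithms, proves their convergence and returns to~\eqref{VF}. Section~\ref{sec4} gives the examples that prove necessity, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Weak convergence is denoted by $\rightharpoonup$. The space $X$ is \emph{strictly convex} if its unit sphere contains no nontrivial segment. It has the \emph{Kadec--Klee property} if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. A reflexive, strictly convex space with this property is called an \emph{E-space}. Every uniformly convex space is an E-space. We say that $X$ has \emph{compact faces} if every closed convex subset of its unit sphere is compact.

\begin{definition}
Let $Y\subset X$ be nonempty, closed and convex. A mapping $T:Y\to Y$ is
\begin{itemize}
\item \emph{nonexpansive} if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in Y$;
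\item \emph{quasi-nonexpansive} if $\Fix T\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in Y$, $p\in\Fix T$.
\end{itemize}
We call $I-T$ \emph{closed at zero} if $y_n\to y$ and $y_n-Ty_n\to0$ imply $y=Ty$. The space $X$ has the \emph{fixed point property} if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.
\end{definition}

Closedness at zero follows from continuity of $T$. It also follows from demiclosedness, which is the same implication with $y_n\rightharpoonup y$.

\begin{definition}\label{def:rule}
A \emph{rule} determines $x^{k+1}$ from $x^0,q^0,\dots,x^k,q^k$. The starting point $x^0$ is arbitrary, and each $q^k\in X$ is supplied in an arbitrary way once $x^k$ is known. The resulting run is a \emph{Fej\'er process} if some $p\in X$ satisfies
\begin{equation}\label{fejer}
\|q^k-p\|\le\|x^k-p\|\qquad\text{for all }k.
\end{equation}
The rule is \emph{strongly convergent} if, in every Fej\'er process, $\{x^k\}$ converges in norm and $q^k-x^k\to0$. It is \emph{affine} if $x^{k+1}$ always lies in the affine hull of $x^0,q^0,\dots,q^k$.

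Similarly, a method for finding a fixed point of $T:X\to X$ is \emph{affine} if each iterate, and each point at which $T$ is evaluated, lies in the affine hull of $x^0$ and the values of $T$ computed before.
\end{definition}

The requirement $q^k-x^k\to0$ excludes the rule that never moves, and it identifies the limit in applications. The methods of Mann, Halpern and Haugazeau are affine, and so are inertial extrapolations with any number of steps and any coefficients.

We use the following known results.

\begin{lemma}\label{lem:known}
\begin{enumerate}[label=\rm(\alph*)]
\item If $X$ is uniformly convex, $\|u_n\|\to R$, $\|v_n\|\to R$ and $\inf_n\|u_n-v_n\|>0$, then $\limsup_n\|u_n+v_n\|<2R$.
\item {\rm(James~\cite{James})} If $X$ is not reflexive, some $f\in X^*$ does not attain its norm.
\item {\rm(Schauder; Klee~\cite{Klee})} A nonempty closed convex set $K\subset X$ is compact if and only if every continuous self-mapping of $K$ has a fixed point.
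\item {\rm(Dugundji~\cite{Dugundji})} Every nonempty closed convex subset of $X$ is a continuous retract of $X$.
\end{enumerate}
\end{lemma}

\section{Strong convergence of two damped algorithms}\label{sec3}

Both algorithms are instances of one scheme. Fix $\eta\in(0,1]$ and integers $1\le k_1<k_2<\cdots$, and put
\[
\Lambda=\frac{\eta}{30},\qquad \lambda_j=2^{-j}\Lambda\quad(j\ge1).
\]
The scheme keeps a growing list of \emph{registers}. Register $j$ has a fixed tolerance $\eps_j>0$. It stores a starting time $s_j$, a target $b_j\in X$ and a counter $\rho_j\in[0,\eps_j]$, and it is \emph{full} when $\rho_j=\eps_j$.

\begin{scheme}
Choose $x^0$. For $k=0,1,\dots$ perform the following steps.
\begin{description}
\item[Step 1.] Restart some of the full registers, as specified by the particular algorithm. Restarting register $j$ means choosing a new target $b_j$ and then setting $s_j=k$, $\rho_j=0$. If $k=k_j$ for some $j$, open register $j$ with $s_j=k$, $b_j=x^k$, $\rho_j=0$.
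\item[Step 2.] Obtain $q^k$ and put $\ell_k=\|q^k-x^k\|$.
\item[Step 3.] For each open register compute
\[
\rho_j'=\min\big\{\eps_j,\ \max\{\rho_j,\ \|x^k-x^{s_j}\|+2\ell_k\}\big\},\qquad
h_{j,k}=\rho_j'-\rho_j,
\]
and replace $\rho_j$ by $\rho_j'$.
\item[Step 4.] Summing over the open registers, set
\[
x^{k+1}=q^k+\sum_j\theta_{j,k}(b_j-q^k),\qquad
\theta_{j,k}=\frac{\lambda_jh_{j,k}}{\eps_j+\|b_j-q^k\|}.
\]
\end{description}
\end{scheme}

We write $s_j^k,b_j^k,\rho_j^k$ for the contents of register $j$ after Step~1 of iteration $k$. If a register is opened at time $t_1$ and restarted at times $t_2<t_3<\cdots$, its $n$th \emph{cycle} consists of the iterations $t_n\le i<t_{n+1}$. We put $t_{n+1}=\infty$ if there is no further restart.

The increments $h_{j,i}\ge0$ of one cycle add up to at most $\eps_j$, with equality if the cycle ends. Hence
\begin{equation}\label{weights}
\sum_{i\text{ in one cycle}}\theta_{j,i}\le\lambda_j,\qquad
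\theta_{j,i}\|b_j^i-q^i\|\le\lambda_jh_{j,i}.
\end{equation}
In particular, $x^{k+1}$ is a convex combination of $q^k$ and the targets.

A point $p\in X$ is called \emph{admissible} for a run if the following two conditions hold.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\|q^k-p\|\le(1+\gamma_k)\|x^k-p\|$ for all $k$, where $\gamma_k\ge0$ and $\sum_k\gamma_k\le\Lambda$.
\item\label{C2} If a register with starting time $s$ is restarted at time $t$, its new target $b$ satisfies $\|b-p\|\le\max_{s\le l\le t}\|x^l-p\|$.
\end{enumerate}
Exact Fej\'er steps correspond to $\gamma_k=0$. The first lemma needs neither condition.

\begin{lemma}\label{lem:counter}
Every run of the scheme has the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item $\|x^{k+1}-q^k\|\le2\Lambda\ell_k$, and hence $\ell_k\le2\|x^{k+1}-x^k\|$. In particular, $\ell_k\to0$ if $\{x^k\}$ converges.
\item If $i\le i'$ belong to one cycle of register $j$, then
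\[
\sum_{l=i}^{i'}h_{j,l}\le\max_{i\le l\le i'}\big(\|x^l-x^i\|+2\ell_l\big).
\]
\item If $\{x^k\}$ does not converge, there is $\eps^*>0$ such that every register with $\eps_j\le\eps^*$ becomes full in each of its cycles.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on $k$ that every open register satisfies
\begin{equation}\label{inv}
\rho_j^k=\eps_j\qquad\text{or}\qquad\rho_j^k\ge\|x^k-x^{s_j^k}\|.
\end{equation}
This is clear for a register that has just been opened or restarted. Suppose that it holds at time $k$. Then $h_{j,k}\le2\ell_k$ for all $j$, so~\eqref{weights} gives $\|x^{k+1}-q^k\|\le2\Lambda\ell_k\le\ell_k/2$. Therefore
\[
\|x^{k+1}-x^{s_j^k}\|\le\|x^k-x^{s_j^k}\|+2\ell_k,
\]
and Step~3 gives~\eqref{inv} at time $k+1$. This also proves (a).

The sum in (b) is zero if $\rho_j^i=\eps_j$. Otherwise~\eqref{inv} gives $\|x^l-x^{s_j^i}\|\le\rho_j^i+\|x^l-x^i\|$. By Step~3, the counter after iteration $i'$ then exceeds $\rho_j^i$ by at most the stated maximum.

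For (c), choose $\eps^*>0$ so that every tail of $\{x^k\}$ has diameter greater than $2\eps^*$. A cycle can end only after the register is full. An endless cycle starting at $s$ contains an $i$ with $\|x^i-x^s\|>\eps^*$, and the register is full after that iteration.
\end{proof}

The next theorem controls the oscillation. It uses no geometric property of $X$.

\begin{theorem}\label{thm:osc}
Let $X$ be any Banach space and let $p$ be admissible.
\begin{enumerate}[label=\rm(\alph*)]
\item Inequality~\eqref{osc} holds, and $\|x^k-p\|$ and $\|q^k-p\|$ have a common limit $R(p)$.
\item If register $j$ is restarted infinitely often, then $\liminf_{k}\|b_j^k-p\|\ge R(p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D_i=\|x^i-p\|$ and $E_i=\|q^i-p\|$. Let $g_{j,i}=\theta_{j,i}(\|b_j^i-p\|-E_i)$, with $g_{j,i}=0$ before register $j$ is opened. Convexity of the norm gives
\begin{equation}\label{conv}
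D_{i+1}-E_i\le\sum_jg_{j,i}.
\end{equation}
Fix $k<m$ and consider the finite list
\[
D_k,\ E_k,\ D_{k+1},\ E_{k+1},\ \dots,\ E_{m-1},\ D_m .
\]
Let $U$ be the sum of its increases and $V$ the sum of its decreases, and put $M=D_k+U$. Every entry of the list is at most $M$, and $V=M-D_m\le M$.

\medskip\noindent\textbf{Claim 1.} For each $j$ we have $\sum_{i=k}^{m-1}(g_{j,i})_+\le14\lambda_jM$.

Let $t_1<t_2<\cdots$ be the starting times of the cycles of register $j$, and set $t_0=t_1$. Consider the cycles that meet $\{k,\dots,m-1\}$. If cycle $n$ is the first of them, then $t_{n+1}>k$. Hence at most two of these cycles have an index $n$ with $t_{n-1}<k$.

In such a cycle we use the triangle inequality and~\eqref{weights} to get $(g_{j,i})_+\le\lambda_jh_{j,i}$. For $k\le i,l<m$ we have $\|x^l-x^i\|\le2M$ and $\ell_l\le2M$. By Lemma~\ref{lem:counter}(b), the part of the cycle lying in $\{k,\dots,m-1\}$ contributes at most $6\lambda_jM$.

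Now take a cycle with $t_{n-1}\ge k$. Its target $b$ satisfies $\|b-p\|\le D_l$ for some $l$ with $t_{n-1}\le l\le t_n$. This follows from~\ref{C2} if $n\ge2$ and from $b=x^{t_1}$ if $n=1$. Let $V_n$ be the sum of the decreases of the list between $D_{t_{n-1}}$ and $D_{\min\{t_{n+1},m\}}$. For every $i<m$ in the cycle, $D_l$ precedes $E_i$ in this part of the list, so $\|b-p\|-E_i\le V_n$. By~\eqref{weights}, the cycle contributes at most $\lambda_jV_n$. Each decrease is counted in at most two of the $V_n$, so these cycles together contribute at most $2\lambda_jV\le2\lambda_jM$. Adding the contributions proves the claim.

\medskip\noindent\textbf{Claim 2.} We have $U\le\eta D_k$.

By~\ref{C1}, the increases from $D_i$ to $E_i$ add up to at most $\Lambda M$. By~\eqref{conv} and Claim~1, those from $E_i$ to $D_{i+1}$ add up to at most $14\Lambda M$. Thus
\[
U\le15\Lambda M=\frac\eta2(D_k+U),\qquad\text{so}\qquad U\le\frac{\eta}{2-\eta}D_k\le\eta D_k .
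\]
Letting $m\to\infty$ gives~\eqref{osc}. For $k=0$ we obtain $U\le D_0$ and $V\le M\le2D_0$ for every $m$. The infinite list therefore has bounded variation and converges. This proves (a).

\medskip\noindent\textbf{Claim 3.} We have $\sum_{i}\sum_j(-g_{j,i})_+<\infty$.

Indeed, by~\eqref{conv},
\[
\sum_j(-g_{j,i})_+\le\sum_j(g_{j,i})_++(E_i-D_{i+1}).
\]
The sum of the right-hand side over $0\le i<m$ is at most $14\Lambda M+V\le4D_0$.

\medskip
To prove (b), note that all $q^i$ and all targets lie within $2D_0$ of $p$. Every cycle of register $j$ ends, so its weights $\theta_{j,i}$ add up to at least
\[
c=\frac{\lambda_j\eps_j}{\eps_j+4D_0}>0.
\]
Suppose that, for some $\delta>0$, infinitely many cycles have a target with $\|b-p\|\le R(p)-2\delta$. We have $E_i\ge R(p)-\delta$ for large $i$, so all but finitely many of these cycles contribute at least $c\delta$ to the series in Claim~3. This is impossible.
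\end{proof}

\begin{remark}\label{rem:rate}
The damping preserves the usual estimates for Fej\'er methods. Let $F$ be a nonempty set of admissible points satisfying~\eqref{fejer}. The identity $D_m+V=D_k+U$ gives
\[
\|x^m-p\|+\sum_{i=k}^{m-1}\big(\|x^i-p\|-\|q^i-p\|\big)\le(1+\eta)\|x^k-p\|,\qquad p\in F.
\]
If $x^k\to\bar x$, it follows that $\|x^k-\bar x\|\le(2+\eta)\dist(x^k,F)$. Moreover $\ell_k\le2\dist(x^k,F)$. So if $\dist(q^k,F)\le\beta\dist(x^k,F)$, Lemma~\ref{lem:counter}(a) gives $\dist(x^{k+1},F)\le(\beta+4\Lambda)\dist(x^k,F)$. Linear convergence therefore survives whenever $\beta+4\Lambda<1$.
\end{remark}

\subsection{The damped algorithm with three-point means}

In a uniformly convex space it is easy to choose useful targets.

\begin{algo}\label{alg1}
Run the damping scheme with $\eps_j=1/j$. In Step~1 of iteration $k$, restart every full register, with the target
\[
b_j=\tfrac13\big(x^{s_j}+x^{k-1}+x^k\big).
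\]
\end{algo}

Each register needs only the two vectors $x^{s_j},b_j$ and one scalar. Since the opening times $k_j$ are arbitrary, the number of registers can grow as slowly as we wish.

\begin{theorem}\label{thm:UC}
Let $X$ be uniformly convex, and suppose that some $p$ satisfies~\ref{C1} in a run of Algorithm~\ref{alg1}. Then $\{x^k\}$ converges in norm, $q^k-x^k\to0$, and~\eqref{osc} holds for every such $p$.
\end{theorem}

\begin{proof}
Condition~\ref{C2} holds by convexity, so Theorem~\ref{thm:osc} applies. By Lemma~\ref{lem:counter}(a), it remains to prove that $\{x^k\}$ converges. Suppose that it does not. By Lemma~\ref{lem:counter}(c), some register $j$ is restarted infinitely often.

If this register has starting time $s$ and is restarted at time $k$, it became full in iteration $k-1$. Hence
\[
\eps_j\le\|x^{k-1}-x^s\|+2\ell_{k-1}\le\|x^{k-1}-x^s\|+4\|x^k-x^{k-1}\|.
\]
Two of the points $x^s,x^{k-1},x^k$ are therefore at least $\eps_j/5$ apart. Along the restarts, the distances from all three points to $p$ tend to $R(p)$. Lemma~\ref{lem:known}(a) gives $\limsup_k\|b_j^k-p\|<R(p)$, contrary to Theorem~\ref{thm:osc}(b).
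\end{proof}

\subsection{The damped algorithm with searched targets}

Without uniform convexity, an average of three distant points may bring almost no gain. Longer averages do, because they approximate weak cluster points, but we do not know in advance which averages these are. We therefore assign one guess to each register. The register restarts whenever its guess is approximately reproduced from new iterates.

Let $Y\subset X$ be a closed convex set containing $x^0$ and all $q^k$, and let $B:Y\to Y$ be continuous. The choice $B=I$ is allowed. \emph{Expressions} are built from formal symbols $\mathsf x_0,\mathsf x_1,\dots$ by finitely many operations
\[
(e,e')\mapsto\tfrac12(e+e'),\qquad e\mapsto Be.
\]
The \emph{value} of an expression is obtained by substituting $x^l$ for $\mathsf x_l$.

Fix, once and for all, a sequence of pairs $(e_j,\eps_j)_{j\ge1}$ with two properties:
\begin{itemize}
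\item it contains every pair $(e,1/n)$, where $e$ is an expression and $n\ge1$;
\item each $e_j$ is a symbol $\mathsf x_l$ with $l\le j$, or arises by one operation from expressions listed earlier.
\end{itemize}
To obtain such a sequence, enumerate the countably many pairs $(e,1/n)$. Before each of them, insert enough copies of $(\mathsf x_0,1)$, followed by the subexpressions of $e$ in order of increasing length, each with tolerance~$1$.

Every expression occurs infinitely often in this sequence. Let $z^j$ be the value of $e_j$, and let $\mu_j$ be the least index of a symbol in $e_j$. The point $z^j$ can be computed at the beginning of iteration $j$ with at most one evaluation of $B$.

\begin{algo}\label{alg2}
Run the damping scheme with these tolerances $\eps_j$. In Step~1 of iteration $k\ge1$, compute $z^k$. Restart a full register $j$ if and only if
\[
\mu_k\ge s_j\qquad\text{and}\qquad\|z^k-z^j\|<\eps_j,
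\]
and give it the target $b_j=z^k$.
\end{algo}

The guess $z^j$ is available because $j\le k_j\le k$. All iterates and targets stay in $Y$. Induction on expressions shows that~\ref{C2} holds whenever
\begin{equation}\label{Bp}
\|Bx-p\|\le\|x-p\|\qquad\text{for all }x\in Y.
\end{equation}
For $B=I$ and $Y=X$, Algorithm~\ref{alg2} is an affine rule in the sense of Definition~\ref{def:rule}, and it uses only convex combinations.

Let $K_s$ be the closure of the set of values of all expressions in the symbols $\mathsf x_l$ with $l\ge s$, and put $Z=\bigcap_{s\ge0}K_s$. Each $K_s$ is closed and contains the midpoint of any two of its points, so it is convex. It is $B$-invariant because $B$ is continuous. Thus $Z$ is closed, convex and $B$-invariant. Since closed convex sets are weakly closed, $Z$ contains every weak cluster point of $\{x^k\}$.

\begin{lemma}\label{lem:sphere}
Suppose that $p$ satisfies~\ref{C1} and~\eqref{Bp} in a run of Algorithm~\ref{alg2}. Then the sets $K_s$ are bounded. If $\{x^k\}$ does not converge in norm, then
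\[
\|z-p\|=R(p)>0\qquad\text{for every }z\in Z.
\]
\end{lemma}

\begin{proof}
The set $K_s$ lies in the closed ball with center $p$ and radius $\sup_{l\ge s}\|x^l-p\|$. So it is bounded, and $\|z-p\|\le R(p)$ for $z\in Z$. Suppose that $\{x^k\}$ does not converge. Then $R(p)>0$.

Let $z\in Z$, and let $\eps=1/n\le\eps^*$, with $\eps^*$ as in Lemma~\ref{lem:counter}(c). Since $z\in K_0$, there is a $j$ with $\eps_j=\eps$ and $\|z^j-z\|<\eps/2$. We claim that register $j$ is restarted infinitely often.

Otherwise it has a last starting time $s$, and it is full from some time on. Since $z\in K_s$, some expression in the symbols of index at least $s$ has a value within $\eps/2$ of $z$. This expression equals $e_k$ for arbitrarily large $k$. For these $k$ we have $\mu_k\ge s$ and $\|z^k-z^j\|<\eps$, which forces another restart. This contradiction proves the claim.

Every target chosen at a restart of register $j$ lies within $3\eps/2$ of $z$. Theorem~\ref{thm:osc}(b) gives $R(p)\le\|z-p\|+3\eps/2$. Now let $n\to\infty$.
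\end{proof}

\begin{theorem}\label{thm:E}
Let $X$ be an E-space, and suppose that some $p$ satisfies~\ref{C1} in a run of Algorithm~\ref{alg2} with $B=I$. Then $\{x^k\}$ converges in norm, $q^k-x^k\to0$, and~\eqref{osc} holds for every such $p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:osc} and Lemma~\ref{lem:counter}(a), only convergence needs proof. Suppose that it fails. The sequence is bounded, so by reflexivity it has a weak cluster point $z\in Z$. By Lemma~\ref{lem:sphere}, $Z$ is a convex subset of a sphere, and strict convexity gives $Z=\{z\}$. Hence $x^k\rightharpoonup z$. The same lemma gives $\|x^k-p\|\to\|z-p\|$. The Kadec--Klee property now yields $x^k\to z$, a contradiction.
\end{proof}

When the steps come from a single continuous mapping, we can include that mapping in the search. The geometry of the norm then matters only through the existence of fixed points.

\begin{theorem}\label{thm:her}
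Let $Y$ be a nonempty closed convex subset of $X$, and assume that $X$ is reflexive or that $Y$ is weakly compact. Let $T:Y\to Y$ be continuous and quasi-nonexpansive. Run Algorithm~\ref{alg2} with $q^k=Tx^k$ and $B=T$. Then~\eqref{osc} holds for every $p\in\Fix T$, and the following statements are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item For every $x^0\in Y$, the sequence $\{x^k\}$ converges in norm to a fixed point of $T$.
\item Every nonempty closed convex $T$-invariant subset of $Y$ contains a fixed point of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every fixed point satisfies~\ref{C1} and~\eqref{Bp}, so Theorem~\ref{thm:osc} gives~\eqref{osc}. A run that starts in a closed convex invariant set stays there, so (a) implies (b).

Assume (b), and suppose that $\{x^k\}$ does not converge. The sets $K_s$ are nonempty, decreasing and weakly compact, so $Z\ne\emptyset$. By (b), $Z$ contains a fixed point $z$. Lemma~\ref{lem:sphere} with $p=z$ gives $\|z-z\|>0$, which is absurd. Thus $\{x^k\}$ converges. By Lemma~\ref{lem:counter}(a) we have $Tx^k-x^k\to0$, so the limit is a fixed point.
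\end{proof}

\begin{corollary}\label{cor:maps}
Let $Y$ be a closed convex subset of a reflexive space $X$, and let $T:Y\to Y$ have a fixed point. Assume one of the following:
\begin{enumerate}[label=\rm(\alph*)]
\item $T$ is continuous and quasi-nonexpansive, and $X$ has compact faces;
\item $T$ is nonexpansive, and $X$ has the fixed point property.
\end{enumerate}
Then the iteration of Theorem~\ref{thm:her} converges in norm to a fixed point from every $x^0\in Y$. It evaluates $T$ at most twice per iteration and satisfies~\eqref{osc} for every $p\in\Fix T$.
\end{corollary}

\begin{proof}
Let $K\subset Y$ be nonempty, closed, convex and invariant, and fix $p\in\Fix T$. By reflexivity, the set $K'$ of points of $K$ nearest to $p$ is nonempty. It is bounded, closed and convex, and it is invariant because $\|Tx-p\|\le\|x-p\|$. In case (b) it therefore contains a fixed point. In case (a) it equals $\{p\}$ or lies on a sphere, so it is compact, and Lemma~\ref{lem:known}(c) gives a fixed point in it. Now apply Theorem~\ref{thm:her}.
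\end{proof}

\begin{remark}
Part (a) covers every reflexive strictly convex space. Part (b) covers every reflexive space with normal structure, by Kirk's theorem~\cite{Kirk}. The main theorem of the preprint~\cite{OpenAI} states that every real reflexive Banach space has the fixed point property. Granting that theorem, part (b) holds in \emph{every} reflexive space. None of our proofs depends on~\cite{OpenAI}.
\end{remark}

\subsection{Common solutions of variational inequalities and fixed point problems}

We now return to~\eqref{VF}, using the Banach space formulation of Aoyama, Iiduka and Takahashi~\cite{AIT}. Let $X$ be smooth, with normalized duality mapping $J$, and suppose that there is a sunny nonexpansive retraction $Q$ of $X$ onto $C$. We use only that $Q$ is nonexpansive and that, for $y\in C$,
\begin{equation}\label{sunny}
y=Qv\quad\Longleftrightarrow\quad\langle v-y,J(w-y)\rangle\le0\ \text{ for all }w\in C;
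\end{equation}
see~\cite{AIT}. In a Hilbert space $Q$ is the metric projection. Put
\[
\Omega=\{x\in C:\langle Ax,J(w-x)\rangle\ge0\text{ for all }w\in C\},\qquad\Gamma=\Fix T.
\]
Assume that $\Omega\cap\Gamma\ne\emptyset$ and that the following conditions hold.
\begin{enumerate}[label=(C\arabic*),start=3]
\item\label{C3} $A:X\to X$ is $L$-Lipschitz, and $\langle Aw,J(w-p)\rangle\ge0$ for all $w\in C$ and $p\in\Omega\cap\Gamma$.
\item\label{C4} $I-T$ is closed at zero, and $T_\varphi=(1-\varphi)I+\varphi T$ is quasi-nonexpansive on $X$ for some $\varphi\in(0,1]$.
\end{enumerate}
The inequality in~\ref{C3} holds for accretive operators, and for pseudomonotone operators in Hilbert spaces. As for~\ref{C4}, suppose that $T$ is $\vartheta$-demicontractive, that is, $0\le\vartheta<1$ and
\[
2\langle x-Tx,J(x-p)\rangle\ge(1-\vartheta)\|x-Tx\|^2\qquad(x\in X,\ p\in\Gamma).
\]
In $L^r$ with $2\le r<\infty$ we have $\|u+v\|^2\le\|u\|^2+2\langle v,Ju\rangle+(r-1)\|v\|^2$; see~\cite{Xu}. Hence $T_\varphi$ is quasi-nonexpansive for $\varphi\le(1-\vartheta)/(r-1)$. The same holds in Hilbert spaces with $r=2$.

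Fix $0<\psi\le1/(2L)$, and let $\Phi_x(y)=Q(x-\psi Ay)$. In a Hilbert space, the second iterate $\Phi_x^2(x)$ is the extragradient step. With $n_k=\lceil\log_2(120(k+1)^2/\eta)\rceil$, we use the steps
\begin{equation}\label{steps}
q^k=\begin{cases}\Phi_{x^k}^{\,n_k}(x^k),&k\text{ even},\\ T_\varphi x^k,&k\text{ odd}.\end{cases}
\end{equation}

\begin{corollary}
In this setting, let $X$ be a smooth E-space, and run Algorithm~\ref{alg2} with $B=I$ and the steps~\eqref{steps}. Then $\{x^k\}$ converges in norm to a point of $\Omega\cap\Gamma$, and~\eqref{osc} holds for every $p\in\Omega\cap\Gamma$. If $X$ is also uniformly convex, the same is true of Algorithm~\ref{alg1}.
\end{corollary}

\begin{proof}
The mapping $\Phi_x$ is a contraction with constant $1/2$. Let $Gx$ be its fixed point. Then $G$ is $2$-Lipschitz, and $\Fix G=\Omega$ by~\eqref{sunny}. For $y=Gx$ and $p\in\Omega\cap\Gamma$, we obtain from~\eqref{sunny} and~\ref{C3} that
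\[
\langle x-y,J(y-p)\rangle\ge\psi\langle Ay,J(y-p)\rangle\ge0.
\]
Thus $\|y-p\|^2\le\langle x-p,J(y-p)\rangle$, and so $\|Gx-p\|\le\|x-p\|$. For even $k$ it follows that
\[
\|q^k-Gx^k\|\le2^{-n_k}\|x^k-Gx^k\|\le2^{1-n_k}\|x^k-p\|.
\]
Since $\sum_k2^{1-n_k}\le\frac{\eta}{60}\sum_k(k+1)^{-2}<\Lambda$, condition~\ref{C1} holds. By Theorem~\ref{thm:E} or Theorem~\ref{thm:UC}, inequality~\eqref{osc} holds and $x^k$ and $q^k$ tend to a common limit $\bar x$. The even steps give $G\bar x=\bar x$. The odd steps give $x^k-Tx^k\to0$ along odd $k$, so $T\bar x=\bar x$ by~\ref{C4}.
\end{proof}

\section{Examples and necessity of the assumptions}\label{sec4}

We now show that the geometric assumptions of Theorem~\ref{thm:E} and Corollary~\ref{cor:maps}(a) cannot be weakened for affine methods. Two further examples concern nonexpansive mappings and the choice of the limit.

\begin{example}\label{ex:cont}
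Suppose that $X$ is not reflexive or does not have compact faces. We construct $f\in X^*$ with $\|f\|=1$ and a continuous self-mapping $W$ of the hyperplane $\Pi=\{f=1\}$ such that $W$ has bounded range, has no fixed point, and satisfies $\|Wy\|\le\|y\|$.

If $X$ is not reflexive, let $f$ be a functional of norm one that does not attain its norm. Then $\|y\|>1$ on $\Pi$, and we can choose $y_n\in\Pi$ with $\|y_n\|<1+1/(n+1)$ for $n\ge1$. Define $\omega:(1,2]\to\Pi$ by $\omega(1+1/n)=y_n$ and linear interpolation. Then $\|\omega(r)\|<r$ for every $r$, so $Wy=\omega(\min\{\|y\|,2\})$ has the required properties.

Suppose instead that the unit sphere contains a noncompact closed convex set $K$. Separating $K$ from the open unit ball gives $f$ with $\|f\|=1$ and $K\subset\Pi$. Let $W$ be a continuous retraction onto $K$ followed by a continuous self-mapping of $K$ without fixed points; see Lemma~\ref{lem:known}(c),(d). Then $W$ has no fixed point, and $\|Wy\|=1\le\|y\|$ on $\Pi$.

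In either case, define
\[
Tx=f(x)\,W\!\big(x/f(x)\big)\quad\text{if }f(x)\ne0,\qquad Tx=0\quad\text{if }f(x)=0.
\]
Since $W$ has bounded range, $T$ is continuous on $X$. Moreover $\Fix T=\{0\}$ and $\|Tx\|\le\|x\|$, so $T$ is quasi-nonexpansive. But $T(\Pi)\subset\Pi$. An affine method started in $\Pi$ stays there, so it cannot converge to the fixed point, even weakly.
\end{example}

\begin{example}\label{ex:E}
Suppose that $X$ is not an E-space. We construct a nonempty affine set $\Pi'$ and a mapping $W:\Pi'\to\Pi'$ with $\|Wv\|\le\|v\|$, such that no norm convergent sequence $\{v_k\}\subset\Pi'$ satisfies $Wv_k-v_k\to0$. With $x^0\in\Pi'$ and $q^k=Wx^k$, every affine rule then produces a Fej\'er process (take $p=0$) on which it fails.

If $X$ is not reflexive, take $\Pi'=\Pi$ and $W$ from Example~\ref{ex:cont}.

If the unit sphere contains a segment $[u,u']$ with $u\ne u'$, let $\Pi'$ be the line through it. The norm is at least $1$ on this line. Let $Wv$ be an endpoint of the segment that is farthest from $v$. Then $\|Wv-v\|\ge\|u-u'\|/2$.

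It remains to treat a strictly convex space without the Kadec--Klee property. There are $u_n\rightharpoonup y$ with $\|u_n\|\to\|y\|=1$ and $\inf_n\|u_n-y\|>0$. Choose $f$ with $f(y)=\|f\|=1$. After discarding finitely many terms and dividing $u_n$ by $f(u_n)$, we may assume that $f(u_n)=1$. The sequence $\{u_n-y\}$ is bounded and has no norm convergent subsequence. Passing to a subsequence, we may therefore assume that its terms are linearly independent and that $\|u_n-u_m\|\ge\delta>0$ for $n\ne m$.

Let $\Pi'$ be the affine hull of the $u_n$. By linear independence, $y\notin\Pi'$. By strict convexity, $y$ is the only unit vector at which $f=1$, so $\|v\|>1$ for all $v\in\Pi'$. For each such $v$ we can choose $Wv=u_n$ with $\|u_n\|<\|v\|$ and $\|u_n-v\|\ge\delta/2$.
\end{example}

These examples complete the two characterizations.

\begin{theorem}\label{thm:char}
For a real Banach space $X$, statements {\rm(a)--(c)} are equivalent.
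\begin{enumerate}[label=\rm(\alph*)]
\item $X$ is reflexive, strictly convex and has the Kadec--Klee property.
\item For every $\eta\in(0,1]$ there is a strongly convergent rule that uses only convex combinations and satisfies~\eqref{osc} for every $p$ satisfying~\eqref{fejer}.
\item There is a strongly convergent affine rule.
\end{enumerate}
Likewise, statements {\rm(d)--(f)} are equivalent.
\begin{enumerate}[label=\rm(\alph*),start=4]
\item $X$ is reflexive and has compact faces.
\item For every continuous quasi-nonexpansive $T:X\to X$, every $x^0$ and every $\eta\in(0,1]$, the iteration of Theorem~\ref{thm:her} converges in norm to a fixed point.
\item For every such $T$ and every $x^0$, some affine method started at $x^0$ converges weakly to a fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:E} gives (a)$\Rightarrow$(b), and Corollary~\ref{cor:maps}(a) gives (d)$\Rightarrow$(e). The implications (b)$\Rightarrow$(c) and (e)$\Rightarrow$(f) hold because convex combinations are affine. Example~\ref{ex:E} gives (c)$\Rightarrow$(a), and Example~\ref{ex:cont} gives (f)$\Rightarrow$(d).
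\end{proof}

\begin{example}
Affine methods can also fail for nonexpansive mappings when $X$ is not reflexive. Fonf, Lin and Wojtaszczyk~\cite{FLW} proved that every nonreflexive space with a Schauder basis carries a power-bounded linear operator $T$ whose Ces\`aro means do not converge in norm at some vector. This operator is nonexpansive for the equivalent norm $\sup_{n\ge0}\|T^nx\|$.

The vectors at which the means converge form a proper closed subspace containing $\Fix T$ and the range of $I-T$. So there is $f\in X^*\setminus\{0\}$ with $f\circ T=f$ and $f=0$ on $\Fix T$. An affine method started in $\{f=1\}$ stays there and cannot approach a fixed point.
\end{example}

\begin{example}\label{ex:select}
Our algorithms do not prescribe their limit, and for general Fej\'er processes this is necessary for small oscillation. Work in the Euclidean plane with $x^0=0$. Consider steps $q^k=P_{F_k}x^k$, where $P_{F_k}$ is the metric projection and the nonempty closed convex sets $F_k$ decrease and are eventually equal to a set $F$. Suppose that a rule, affine or not, converges to $P_F0$ in every such process. Halpern's rule with $\theta_k=1/(k+2)$ is an example.

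Fix $s\in(0,1)$, and put
\[
F'=\{(u,v):u\ge1\},\qquad F''=\{(u,v)\in F':u+sv\ge1+s^2\},\qquad p=(1+s^2,0)\in F''.
\]
Then $P_{F'}0=(1,0)$ and $P_{F''}0=(1,s)$. Use $F'$ until a time $k$ with $\|x^k-(1,0)\|\le s^2$. Next use $F''$ until a time $m>k$ with $\|x^m-(1,s)\|\le s/2$. Both times exist by the assumption on the rule. From then on use $\{p\}$. The resulting process has the unique solution $p$, and
\[
\|x^k-p\|\le2s^2,\qquad\|x^m-p\|\ge s/2.
\]
Since $s$ is arbitrary, such a rule satisfies~\eqref{osc} for no finite constant $\eta$.
\end{example}

\section{Conclusions}\label{sec5}

For affine rules applied to arbitrary Fej\'er steps there are only two cases. In a reflexive, strictly convex space with the Kadec--Klee property, strong convergence is possible with an arbitrarily small total rise of the error. In every other Banach space it is impossible. For continuous quasi-nonexpansive mappings the dividing line is reflexivity with compact faces, and for nonexpansive mappings in reflexive spaces the fixed point property suffices.

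Two limitations remain. The necessity statements in Theorem~\ref{thm:char} concern affine methods, and we have not classified methods that may evaluate the mapping at arbitrary points. Also, Algorithm~\ref{alg2} stores its whole history, and we prove no rate beyond Remark~\ref{rem:rate}. It would be useful to know how far beyond uniform convexity a method as cheap as Algorithm~\ref{alg1} can work.

\end{document}
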